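# Optimal Experience Bounds for Associative Bandit Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Strehl, Mesterharm, Littman and Hirsh reduced the associative bandit problem to agnostic classification at a large polynomial cost in experience. We give a black-box reduction that needs only a classifier tolerant of random label noise and that loses only a constant factor in the worst case. For $k$ arms and a hypothesis class of VC dimension $d$, it finds an $\epsilon$-optimal policy with probability $1-\delta$ from $O\big((k^2d\ln k+k\ln(1/\delta))/\epsilon^2\big)$ pulls. For every $d\ge3$ we prove a matching lower bound against all adaptive algorithms. Thus the factor $\ln k$, which adaptive exploration removes in ordinary bandits, cannot be removed here. The same reduction is optimal for large finite classes and for classes of polynomial metric entropy.

## 1. Introduction

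An agent that learns from payoffs must decide which actions to try, and it must carry what it observes over to situations it has not met. The associative bandit problem isolates these two tasks. Strehl et al. (2006) proved that it can be solved with polynomial experience by calling a classification algorithm. Their theorem leaves three questions:

- **Classification**: How capable must the classifier be?
- **Experience**: How many pulls are needed, and does a reduction waste any?
- **Exploration**: Can an adaptive choice of arms beat pulling every arm equally often?

Our main result, Theorem 1, is a reduction to classification under random label noise. This is the weakest requirement possible for polynomial-time learning. Theorems 2–4 show that the reduction attains the following worst-case sample complexities, and that no exploration strategy improves them by more than a constant factor.

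| Hypothesis class | Bound from Strehl et al. (2006) | This paper |
|---|---|---|
| VC dimension $d\ge3$ | $\tilde O(k^3d/\epsilon^9+k^4/\epsilon^6)$ | $\Theta\Big(\dfrac{k^2d\ln k+k\ln(1/\delta)}{\epsilon^2}\Big)$ |
| At most $K$ hypotheses, $K\ge(512k)^3$ | $O(k^4\ln(kK/\delta)/\epsilon^6)$ | $\Theta\Big(\dfrac{k^2\ln K+k\ln(1/\delta)}{\epsilon^2}\Big)$ |
| Entropy $r^{-b}$ at radius $r$, known input distribution | not treated | $\Theta_b\Big(\dfrac{k^{2+b}}{\epsilon^{\max\{2,1+b\}}}+\dfrac{k\ln(1/\delta)}{\epsilon^2}\Big)$ |

Section 2 gives the model and reviews earlier work. Section 3 develops tools for predicting the payoff of one arm, and Section 4 assembles them into the reduction. Section 5 supplies classifiers, Section 6 proves the lower bounds, and Section 7 concludes.

## 2. The Associative Bandit Problem

An instance of the *associative bandit problem* (ABP) (Kaelbling, 1994; Strehl et al., 2006) has an input space $X$, a distribution $D$ on $X$, a known class $H$ of Boolean functions on $X$, and $k\ge2$ arms. Arm $i$ has an unknown target $h_i^*\in H$ and unknown numbers $p_i^0,p_i^1\in[0,1]$. We write
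$$f_i(x)=p_i^{h_i^*(x)},\qquad \Delta_i=|p_i^1-p_i^0|.$$
At step $t$ the algorithm sees a fresh $x_t\sim D$, pulls an arm $a_t$, and receives a Bernoulli payoff with mean $f_{a_t}(x_t)$. A policy $\pi:X\to\{1,\dots,k\}$ has return $\mathtt{Ret}(\pi)=E f_{\pi(x)}(x)$. Its *loss* is $\mathtt{Ret}(\pi^*)-\mathtt{Ret}(\pi)$, where $\pi^*(x)=\operatorname{argmax}_if_i(x)$.

**Definition 1** *An algorithm is $(\epsilon,\delta)$-correct with sample complexity $m$ if, on every instance, it makes at most $m$ pulls and, with probability at least $1-\delta$, returns a policy of loss at most $\epsilon$.*

The distribution $D$ is unknown unless we say otherwise. We write $[S]$ for the indicator of a statement $S$, $\|\cdot\|$ for the $L_2(D)$ norm, and $C$ for a sufficiently large absolute constant. We make the usual measurability assumptions on $H$.

### 2.1. Related Work

ABP is a realizable contextual bandit problem. General methods for such problems (Agarwal et al., 2012; Simchi-Levi & Xu, 2022) give $\tilde O(k^2d/\epsilon^2)$ pulls by least-squares fitting. If computation is ignored, the logarithms can also be sharpened by exploring uniformly, optimizing jointly over all $k$-tuples of hypotheses, and applying chaining. The contribution of our upper bound is to reach the optimal rate one arm at a time, from a black box that only tolerates random noise. Whatever sample complexity the black box has carries over to the bandit problem.

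Ralaivola et al. (2006) reduced class-conditional label noise to symmetric noise. Rohatgi and Foster (2025, Appendix F) reduced regression with a two-valued mean to the same problem. We borrow from these papers the idea of guessing the unknown rates and symmetrizing the labels. Together with the work of Strehl et al., they already yield a reduction with polynomial loss. To remove the loss, we use a grid only as fine as the statistical resolution, select from it without paying for its size, and let the arms share one failure budget.

The standard contextual lower-bound construction (Auer et al., 2002; Agarwal et al., 2012) gives order $kd/\epsilon^2$ for ABP, which is a factor $k\ln k$ below ours. Without inputs, the sample complexity is $\Theta(k\ln(1/\delta)/\epsilon^2)$ (Even-Dar et al., 2006; Mannor & Tsitsiklis, 2004). Recent bounds for sparse rewards (Erez et al., 2026) and for noiseless bandit classification (Hanneke et al., 2026) concern different payoff structures.

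Two lines of work on adversarial inputs are close in spirit to Section 6. Daniely and Helbertal (2013) proved an $\Omega(k^2d)$ mistake bound for linear multiclass prediction. Long (2020), Geneson (2021) and Braverman et al. (2026) used linear functions over finite fields to force a factor $k\ln k$ under bandit feedback. Our hard class consists of the graphs of those functions. The analysis differs, since our inputs are random, payoffs are noisy, and $k$ separate targets compete for the pulls.

## 3. The Associative Prediction Problem

Following Strehl et al., we first study one arm and drop its index. A *sample* is a pair $(x,y)$ with $x\sim D$ and $y$ Bernoulli with mean $f(x)=p^{h^*(x)}$. For any Boolean function $g$, not necessarily in $H$, let $\mathrm{err}(g)=\Pr(g(x)\ne h^*(x))$.

A function $g$ splits $X$ into two cells. The best predictor that is constant on each cell is $\bar f=E[f\mid g]$. We estimate it by $\hat f(x)=\hat p^{g(x)}$, where $\hat p^j$ is the average payoff in the cell $\{g=j\}$ among $n$ fresh samples, or $1/2$ if that cell receives none.

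**Lemma 1** *For every $g$, $\;E\exp(n\|\hat f-\bar f\|^2/4)\le5$.*

**Proof:** Let cell $j$ have probability $w_j$ and mean payoff $\bar p^j$, and let $\ell_j$ samples fall in it. Put $Y_j=nw_j(\hat p^j-\bar p^j)^2$, which is at most $nw_j$. For $0\le t<nw_j$, set $\lambda=t/(nw_j)$. Hoeffding's inequality, conditionally on $\ell_j$, gives
$$\Pr(Y_j>t)\le2Ee^{-2\ell_j\lambda}=2\big(1-w_j(1-e^{-2\lambda})\big)^n\le2e^{-3t/4},$$
because $1-e^{-2\lambda}\ge3\lambda/4$ on $[0,1]$. Hence $Ee^{Y_j/2}\le1+\int_0^\infty e^{-t/4}dt=5$. Since $n\|\hat f-\bar f\|^2=Y_0+Y_1$, Cauchy–Schwarz finishes the proof. □

### 3.1. From Predictions to a Policy

Suppose that each arm has a function $g_i$, with associated $\bar f_i$ and $\hat f_i$. Let $\hat\pi(x)=\operatorname{argmax}_i\hat f_i(x)$. The next lemma discounts the squared error of an arm by its gap. This discount keeps $\ln(1/\epsilon)$ out of our bounds.

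**Lemma 2** *For every $\tau>0$, the loss of $\hat\pi$ is at most*
$$2\tau+4\sum_{i:\Delta_i>\tau}\frac{\|\bar f_i-f_i\|^2}{\Delta_i}+2\Big(\sum_i\|\hat f_i-\bar f_i\|^2\Big)^{1/2}.$$

**Proof:** The loss is at most $2E\max_i|\hat f_i-f_i|$. Since $\bar f_i$ lies between $p_i^0$ and $p_i^1$, we have $|\bar f_i-f_i|\le\Delta_i$. So, pointwise,
$$\max_i|\hat f_i-f_i|\le\tau+\sum_{i:\Delta_i>\tau}|\bar f_i-f_i|+\Big(\sum_i(\hat f_i-\bar f_i)^2\Big)^{1/2}.$$
Consider a cell of $g_i$ in which $h_i^*=1$ has conditional probability $\rho$. There $|\bar f_i-f_i|$ has conditional mean $2\Delta_i\rho(1-\rho)$, and its square has conditional mean $\Delta_i^2\rho(1-\rho)$. Thus $E|\bar f_i-f_i|=2\|\bar f_i-f_i\|^2/\Delta_i$. Take expectations and apply Jensen's inequality to the last term. □

### 3.2. Choosing among Finitely Many Candidates

Let $n=N^2$ for an integer $N$, and let $G=\{0,1/N,\dots,1\}^2$. Each $v=(v^0,v^1)\in G$ is a guess at $(p^0,p^1)$. Fix $v_*\in G$ with $|v_*^j-p^j|\le1/(2N)$ for both $j$.

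Suppose that each guess comes with a Boolean function $g_v$, and put $F_v(x)=v^{g_v(x)}$. On $n$ fresh samples we select
$$\hat v=\operatorname*{argmin}_{v\in G}\ \sum_{t=1}^n(F_v(x_t)-y_t)^2+\mathrm{pen}(v),\qquad \mathrm{pen}(v)=2\ln(1+N|v^1-v^0|).\tag{1}$$
This is complexity regularization in the manner of Barron (1991), with a penalty on the guessed gap alone. A union bound over $G$ would cost $\ln N$. Rule (1) costs only $\ln(2+N\Delta)$.

**Lemma 3** *Let $\bar f=E[f\mid g_{\hat v}]$. There is a random variable $\zeta\ge0$ with $Ee^\zeta\le9$ such that*
$$\|\bar f-f\|^2\le48\Delta^2\,\mathrm{err}(g_{v_*})+\frac{12}{n}\big(1+\ln(2+N\Delta)+\zeta\big).$$

**Proof:** Put $r_v=n\|F_v-f\|^2$ and $S_v=\sum_t\big((F_v(x_t)-y_t)^2-(f(x_t)-y_t)^2\big)$. With $\phi=F_v(x)-f(x)$, one summand of $S_v$ is $Z=\phi^2-2\phi(y-f(x))$. Hoeffding's lemma and $\phi^2\le1$ give
$$E[e^{-Z}\mid x]\le e^{-\phi^2/2}\le1-\phi^2/3,\qquad E[e^{Z}\mid x]\le e^{3\phi^2/2}\le1+4\phi^2.$$
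Therefore $Ee^{-S_v}\le e^{-r_v/3}$ and $Ee^{S_v}\le e^{4r_v}$. Define
$$U=\sum_{v\in G}e^{r_v/6-S_v-\mathrm{pen}(v)},\qquad U'=e^{S_{v_*}-4r_{v_*}}.$$
Then $EU'\le1$ and $EU\le\sum_ve^{-r_v/6-\mathrm{pen}(v)}$.

Whatever $g_v$ is, $r_v\ge\min_{j,l}(Nv^j-Np^l)^2$. Hence
$$e^{-r_v/6}\le\sum_{j,l\in\{0,1\}}e^{-(Nv^j-Np^l)^2/6}.$$
Fix the integer $c=N(v^1-v^0)$. As $v$ ranges over the guesses with this value of $c$, each $Nv^j$ takes distinct integer values. Each of the four terms above therefore sums to at most $1+\sqrt{6\pi}$, and
$$EU\le4(1+\sqrt{6\pi})\sum_{c\in\mathbb Z}(1+|c|)^{-2}<50.$$
Let $\zeta=\max\{0,\frac12\ln(UU')\}$. Cauchy–Schwarz gives $Ee^\zeta\le1+\sqrt{50}\le9$.

By the definitions of $U$ and $\hat v$,
$$r_{\hat v}/6\le\ln U+S_{\hat v}+\mathrm{pen}(\hat v)\le\ln U+S_{v_*}+\mathrm{pen}(v_*)\le2\zeta+4r_{v_*}+\mathrm{pen}(v_*).$$
Here $r_{v_*}\le2n\Delta^2\mathrm{err}(g_{v_*})+1/2$ and $\mathrm{pen}(v_*)\le2\ln(2+N\Delta)$. Finally, $n\|\bar f-f\|^2\le r_{\hat v}$, because $F_{\hat v}$ is constant on the cells of $g_{\hat v}$. □

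## 4. Classification

In classification with *random noise* (Angluin & Laird, 1988), an example is a pair $(x,z)$ with $x\sim D$. The label $z$ equals $h^*(x)$ with probability $(1+\gamma)/2$, independently of $x$. We call $\gamma\in(0,1/2]$ the *bias*. The learner is told $\gamma$ and may output any Boolean function.

**Definition 2** *A learner has noisy sample complexity $NSC(\mu,\gamma,s,\beta)$ if, given these parameters and at least that many examples of bias $\gamma$ for any target in $H$, its output $g$ satisfies*
$$\Pr(\mathrm{err}(g)>u\mu)\le\max\{e^{-us},\beta\}\quad\text{for all }u\ge1.\tag{2}$$

An ordinary PAC learner with accuracy $\mu$ and failure probability $\beta$ satisfies (2), so the definition asks for nothing extra. It also admits learners that miss accuracy $\mu$ fairly often but seldom miss it by much. Our reduction never changes the input distribution, so (2) is needed only for the $D$ of the bandit instance.

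### 4.1. The Reduction

For a guess $v$ with $v^0\ne v^1$, let $\gamma_v=|v^1-v^0|/2$. To *relabel a sample $(x,y)$ according to $v$*, replace $y$ by a bit $z$ that equals 1 with probability
$$\frac12+\frac{\operatorname{sign}(v^1-v^0)}{2}\Big(y-\frac{v^0+v^1}{2}\Big).\tag{3}$$
This number always lies in $[0,1]$.

**Lemma 4** *Suppose $v_*^0\ne v_*^1$. Let $P$ be the law of $n$ samples relabeled according to $v_*$. Let $Q$ be the law of $n$ noisy examples with target $h^*$ and bias $\gamma_{v_*}$. Then $P(A)\le e^{1/6}\sqrt{Q(A)}$ for every event $A$, which may also depend on independent random bits.*

**Proof:** Under $P$, the probability that $z=1$ given $x$ is (3) with $y$ replaced by $p^{h^*(x)}$. Under $Q$, it is (3) with $y$ replaced by $v_*^{h^*(x)}$, and it lies in $[1/4,3/4]$. The two probabilities differ by at most $1/(4N)$. The $\chi^2$-divergence for one example is thus at most $\frac{1}{16n}\cdot\frac{16}{3}=\frac1{3n}$. It follows that $E_Q(dP/dQ)^2\le e^{1/3}$, and Cauchy–Schwarz gives the claim. □

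For $\epsilon,\delta\in(0,1)$, set
$$s=1+\frac{\ln(4/\delta)}{k},\qquad\beta=\Big(\frac{\delta}{5k}\Big)^2,\qquad\mu(\gamma)=\frac{2^{-14}\epsilon}{k\gamma}.$$

---
**Algorithm 1** ReduceNoisy-ABP (parameter $n=N^2$)

Perform Steps 1–4 for each arm $i$, with fresh randomness.

1. Pull the arm $3n$ times and split the samples into three batches of size $n$.
2. For each $v\in G$ with $\gamma_v\ge\epsilon/32$, relabel the first batch according to $v$. Run the learner on it with parameters $(\mu(\gamma_v),\gamma_v,s,\beta)$ to obtain $g_v$. For every other $v$, let $g_v\equiv0$.
3. Choose $\hat v$ by rule (1) on the second batch, and set $g_i=g_{\hat v}$.
4. Compute $\hat f_i$ from the cell averages of $g_i$ on the third batch.

Return $\hat\pi(x)=\operatorname{argmax}_i\hat f_i(x)$.

---

**Theorem 1** *Let $n$ be a perfect square with*
$$n\ \ge\ \max\Big\{\sup_{\epsilon/32\le\gamma\le1/2}NSC(\mu(\gamma),\gamma,s,\beta),\ \ C\,\frac{k\ln k+\ln(1/\delta)}{\epsilon^2}\Big\}.\tag{4}$$
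*Then Algorithm 1 is $(\epsilon,\delta)$-correct with sample complexity $3kn$. It calls the learner at most $4kn$ times, and its remaining work is polynomial in $k$, $n$ and the time to evaluate a hypothesis. The returned policy evaluates one hypothesis per arm.*

**Proof:** Only correctness needs an argument. Put $\tau=\epsilon/8$ and $w=N\tau$. The second term of (4) ensures that $w\ge2$ and
$$w^2\ge24k\big(4s+\ln(2+w)\big).\tag{5}$$

Let $I=\{i:\Delta_i>\tau\}$. For $i\in I$, let $\gamma_i$ be the bias of the guess $v_*$ for arm $i$. Since $1/N\le\tau/2$,
$$\gamma_i\ge(\Delta_i-1/N)/2\ge\Delta_i/4>\epsilon/32.$$
So the learner is called on this guess. Write the error of its output as $R_i\,\mu(\gamma_i)$. By (2) and Lemma 4,
$$\Pr(R_i>u)\le e^{1/6}\max\{e^{-us/2},\sqrt\beta\}\qquad(u\ge1).$$
Let $u_0=\ln(1/\beta)/s$, which is at least 1. Then $\Pr(R_i>u_0)\le\delta/(4k)$. The variable $W_i=s\,(\min\{R_i,u_0\}-1)_+$ satisfies $\Pr(W_i>t)\le e^{1/6}e^{-t/2}$ for all $t\ge0$. Hence $Ee^{W_i/4}\le1+e^{1/6}\le e$.

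Suppose that at most $k$ independent variables $V_i$ each satisfy $Ee^{V_i}\le e^A$, where $A\ge1$. By Markov's inequality, $\sum_iV_i\le Ak+\ln(4/\delta)\le Aks$ with probability at least $1-\delta/4$. Different arms use independent data. We may therefore apply this fact to $W_i/4$, to the variables $\zeta_i$ of Lemma 3, and to the variables $n\|\hat f_i-\bar f_i\|^2/4$ of Lemma 1. Including the event that every $R_i\le u_0$, we obtain, with probability at least $1-\delta$,
$$\sum_{i\in I}R_i\le5k,\qquad\sum_i\zeta_i\le3ks,\qquad\sum_i\|\hat f_i-\bar f_i\|^2\le\frac{8ks}{n}\le\tau^2.$$
The last inequality uses $n=w^2/\tau^2$ and (5).

On this event we apply Lemma 3. The function $\ln(2+N\Delta)/\Delta$ decreases in $\Delta$, and $\Delta_i\mu(\gamma_i)\le2^{-12}\epsilon/k$. Thus
$$\sum_{i\in I}\frac{\|\bar f_i-f_i\|^2}{\Delta_i}\le48\cdot5\cdot2^{-12}\epsilon+\frac{12k(4s+\ln(2+w))}{n\tau}\le\frac\tau2+\frac\tau2.$$
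Lemma 2 now bounds the loss by $2\tau+4\tau+2\tau=\epsilon$. □

### 4.2. Discussion

The requirement on the classifier cannot be weakened. Given noisy examples $(x,z)$, simulate a two-armed instance in which arm 1 pays $z$ and arm 2 pays a fair coin. A policy $\pi$ has loss exactly $(\gamma/2)\,\mathrm{err}([\pi=1])$. An ABP algorithm run with $\epsilon=\gamma\mu/2$ is therefore a noisy learner with accuracy $\mu$. So ABP over $H$ is solvable in polynomial time exactly when $H$ is learnable in polynomial time under random noise.

Conjunctions, DNF formulas of bounded width, and halfspaces all have such learners (Kearns, 1998; Blum et al., 1998). Strehl et al. require a nearly best member of $H$ under arbitrary labels. For conjunctions, no polynomial-time algorithm finds one unless RP = NP (Kearns et al., 1994).

Algorithm 1 does call its learner polynomially often, whereas the earlier reduction makes three calls per arm. These calls share one batch and cost no further experience.

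## 5. Solving the Classification Problem

We now bound $NSC$ for learners that minimize the number of training mistakes. The estimates are standard, and we derive them in the form (2).

We use the following theorem of Li et al. (2001); see also Har-Peled and Sharir (2011, Theorem 2.11). Let a family of events have VC dimension at most $d\ge1$, and let $\alpha,\nu,\eta\in(0,1)$. Take at least $C(d\ln(e/\nu)+\ln(1/\eta))/(\alpha^2\nu)$ independent draws. Then, with probability at least $1-\eta$, every event of probability at least $\nu$ has empirical frequency within a factor $1\pm\alpha$ of its probability.

An *$r$-cover* of $H$ is a set of Boolean functions such that every $h\in H$ disagrees with some member with probability at most $r$ under $D$.

**Lemma 5** *Let $s\ge1$ and $0<\mu<1$.*

*(a) If $H$ has VC dimension $d\ge1$, minimizing training mistakes over $H$ gives $NSC\le C(d\ln(e/\mu)+s)/(\gamma^2\mu)$.*

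*(b) Minimizing training mistakes over a finite $(\mu/2)$-cover $\mathcal G$ gives $NSC\le20(\ln|\mathcal G|+s)/(\gamma^2\mu)$.*

**Proof:** (a) Fix $u\ge1$, and assume $u\mu<1$, since otherwise there is nothing to prove. For $h\in H$, consider the events
$$A_h^+=\{h(x)\ne h^*(x),\ z=h^*(x)\},\qquad A_h^-=\{h(x)\ne h^*(x),\ z\ne h^*(x)\}.$$
Their probabilities are $\mathrm{err}(h)(1\pm\gamma)/2$, and each of the two families has VC dimension at most $d$. Apply the quoted theorem to both, with $\alpha=\gamma/2$, $\nu=u\mu/4$ and $\eta=e^{-us}/4$. The stated sample size suffices for every $u\ge1$.

Since $(1-\gamma/2)(1+\gamma)>(1+\gamma/2)(1-\gamma)$, every $h$ with $\mathrm{err}(h)>u\mu$ then has more examples in $A_h^+$ than in $A_h^-$. Such an $h$ makes more mistakes than $h^*$ and is not selected. The failure probability is at most $e^{-us}/2$.

(b) Let $g_0\in\mathcal G$ have error at most $\mu/2$, and let $g\in\mathcal G$ have error $\rho>u\mu$. The variable $[g(x)\ne z]-[g_0(x)\ne z]$ has mean at least $\gamma\rho/2$ and second moment at most $2\rho$. By Bernstein's inequality, its sum over $n$ examples is nonpositive with probability at most $e^{-n\gamma^2\rho/20}$. A union bound over $\mathcal G$ gives (2). □

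**Theorem 2** *For all $k\ge2$ and $\epsilon,\delta\in(0,1)$, Algorithm 1 with the learners of Lemma 5 is $(\epsilon,\delta)$-correct with sample complexity $O(B+k\ln(1/\delta)/\epsilon^2)$, where:*

*(a) $B=k^2d\ln k/\epsilon^2$ if $H$ has VC dimension $d\ge1$;*

*(b) $B=k^2\ln(kK)/\epsilon^2$ if $|H|\le K$;*

*(c) $B=k^{2+b}/\epsilon^{\max\{2,1+b\}}$ if $D$ is known and $H$ has an $r$-cover of size at most $\exp(r^{-b})$ for every $r\in(0,1]$. Here the implied constant depends on $b>0$.*

**Proof:** Write $\gamma=\lambda\epsilon$, with $1/32\le\lambda\le1/(2\epsilon)$. Then
$$\frac1{\mu(\gamma)}=2^{14}k\lambda,\qquad\frac1{\gamma^2\mu(\gamma)}=\frac{2^{14}k}{\lambda\epsilon^2}.$$
By Lemma 5, the supremum in (4) is $O(k/\epsilon^2)$ times the supremum over $\lambda$ of, respectively,
$$\frac{d\ln(2^{14}ek\lambda)+s}{\lambda},\qquad\frac{\ln K+s}{\lambda},\qquad\frac{(2^{15}k\lambda)^b+s}{\lambda}.$$
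These suprema are $O(d\ln k+s)$, $O(\ln K+s)$ and $O_b(k^b\max\{1,\epsilon^{1-b}\}+s)$. Substitute $ks=k+\ln(4/\delta)$ and apply Theorem 1. □

An agnostic learner of the kind assumed by Strehl et al. can serve as the minimizer in Lemma 5(a). Run it on the uniform distribution over the $n$ training examples, with accuracy $1/(2n)$ and failure probability $\beta/2$. Unless it fails, it returns an exact minimizer. Condition (2) still holds, because $e^{-us}/2+\beta/2\le\max\{e^{-us},\beta\}$. So whenever their classifier runs in polynomial time, bound (a) is attained in polynomial time.

## 6. Lower Bounds

An adaptive algorithm sees the input before it pulls. It could try to reserve each arm for the inputs most likely to reveal that arm's target. We construct a class in which this gains little until the algorithm has gathered information of order $d\ln k$ about the target.

Let $q$ be a prime and let $d\ge3$. Let $D$ be uniform on $X_q=\mathbb F_q^d\times\mathbb F_q$. The class $H_{q,d}$ consists of the functions
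$$h_\theta(\xi,c)=[\,c=\langle\theta,\xi\rangle\,],\qquad\theta\in\mathbb F_q^d.$$
Throughout this section, $\mu=1/q$, $M=q^d$ and $\Lambda=\ln(\mu^2M)=(d-2)\ln q$. Direct counting shows that
$$Eh_\theta=\mu,\qquad E(h_\theta-\mu)(h_{\theta'}-\mu)=0\quad(\theta\ne\theta').\tag{6}$$

The class has VC dimension $d$. It shatters the $d$ points $(e_j,0)$, where the $e_j$ are the standard basis vectors. Among any $d+1$ points, one has its $\xi$ in the span of the others' vectors. If some hypothesis labels all $d+1$ points 1, then every hypothesis that labels the others 1 also labels that point 1.

Now place the spaces $X_q$ for all primes side by side, and extend each hypothesis by zero. A shattered set must lie in a single $X_q$, so the same argument shows that the resulting class $H^{(d)}$ has VC dimension $d$.

Fix $0<\Delta\le1/4$. Give every arm the payoff probabilities $p^0=1/2$ and $p^1=1/2+\Delta$, and draw the targets $\theta_1,\dots,\theta_k$ independently and uniformly. We may assume that the algorithm makes exactly $m$ pulls. Add a step $m+1$ in which the returned policy chooses an arm for a fresh input. Call step $t$ a *hit* if $h_{\theta_{a_t}}(x_t)=1$.

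**Lemma 6** *Let $\sigma=\frac54\mu+k\mu^2$. For every algorithm, step $m+1$ is a hit with probability at most*
$$\sigma+\frac{\mu}{\Lambda}\Big(4\Delta^2m\sigma+\frac ke\Big).$$

**Proof:** Fix an arm $i$. Let $P_\theta$ be the law of the experiment given $\theta_i=\theta$. Let $P_\varnothing$ be the law when arm $i$ instead pays with probability $1/2$ everywhere. Let $\mathcal F_t$ be generated by the algorithm's random bits, the other arms' targets, and the first $t$ steps. Let $L_t(\theta)$ be the likelihood ratio of $P_\theta$ to $P_\varnothing$ on $\mathcal F_t$.

Let $T_\theta$ be the first $t\le m$ with $L_t(\theta)>e^\Lambda$, or $\infty$ if there is none. Define, for $t\le m+1$,
$$y_{i,t}=\frac1M\sum_\theta P_\theta\big(a_t=i,\ h_\theta(x_t)=1,\ T_\theta\ge t\big),\qquad J_i=\frac1M\sum_\theta P_\theta(T_\theta\le m).$$

*Hits are rare before the threshold is crossed.* Fix $t$ and put $\omega_\theta=L_{t-1}(\theta)[T_\theta\ge t]/M$. These weights are $\mathcal F_{t-1}$-measurable and at most $e^\Lambda/M=\mu^2$. Let
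$$V=\sum_\theta\omega_\theta,\qquad W=\sum_\theta\omega_\theta\big(h_\theta(x_t)-\mu\big).$$
Given $\mathcal F_{t-1}$, the pair $(x_t,a_t)$ has the same law under all the measures. Changing measure therefore gives
$$y_{i,t}=E_\varnothing\big([a_t=i](\mu V+W)\big),\qquad E_\varnothing\big([a_t=i]\,V\big)\le\Pr(a_t=i),$$
where $\Pr$ refers to the actual experiment with random targets. By (6),
$$E_\varnothing(W^2\mid\mathcal F_{t-1})\le\mu\sum_\theta\omega_\theta^2\le\mu^3V.$$
If $V=0$ then $W=0$. Otherwise $W\le\mu V/4+W^2/(\mu V)$. We keep the factor $[a_t=i]$ on the first term and bound it by 1 on the second, which yields
$$y_{i,t}\le\tfrac54\mu\Pr(a_t=i)+\mu^2,\qquad\text{and so}\qquad\sum_iy_{i,t}\le\sigma.\tag{7}$$

*Crossing the threshold takes many hits.* The ratio $L_t(\theta)$ changes only when $a_t=i$ and $h_\theta(x_t)=1$. Under $P_\theta$, the conditional expected increase in its logarithm at such a step is
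$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\Delta)\,\|\,\mathrm{Ber}(\tfrac12)\big)\le4\Delta^2.$$
For the stopped ratio $L(\theta)=L_{\min\{T_\theta,m\}}(\theta)$, it follows that
$$\frac1M\sum_\theta E_\theta\ln L(\theta)\le4\Delta^2\sum_{t\le m}y_{i,t}.$$
On the other hand, $\ln L(\theta)\ge\Lambda[T_\theta\le m]-(-\ln L(\theta))_+$, and
$$E_\theta(-\ln L(\theta))_+=E_\varnothing\big(L(\theta)(-\ln L(\theta))_+\big)\le1/e.$$
Hence $\Lambda J_i\le4\Delta^2\sum_{t\le m}y_{i,t}+1/e$. Summing over the arms and using (7),
$$\Lambda\sum_iJ_i\le4\Delta^2m\sigma+k/e.\tag{8}$$

*The final step.* The input $x_{m+1}$ is independent of the past, so
$$P_\theta\big(h_\theta(x_{m+1})=1,\ T_\theta\le m\big)=\mu P_\theta(T_\theta\le m).$$
Step $m+1$ is thus a hit on arm $i$ with probability at most $y_{i,m+1}+\mu J_i$. Sum over $i$ and apply (7) and (8). □

**Theorem 3** *Let $k\ge2$, $d\ge3$ and $0<\Delta\le1/4$. Let $q\ge256k$ be prime, and put $\epsilon=k\Delta/(8q)$. Every $(\epsilon,1/8)$-correct algorithm for $H_{q,d}$ has sample complexity*
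$$m>\frac{kq\Lambda}{256\Delta^2}=\frac{k^3(d-2)\ln q}{2^{14}\,q\,\epsilon^2}.\tag{9}$$
*This holds even if the algorithm knows $D$ and the payoff probabilities.*

**Proof:** Suppose that (9) fails. We have $\sigma\le2\mu$ and $e\Lambda\ge e\ln512>16$. By Lemma 6, the returned policy hits with probability at most
$$k\mu\Big(\frac5{4k}+\mu+\frac{8\Delta^2m\mu}{k\Lambda}+\frac1{e\Lambda}\Big)\le k\mu\Big(\frac58+\frac1{512}+\frac1{32}+\frac1{16}\Big)<0.73\,k\mu.$$
The optimal policy hits whenever some target labels the input 1. Two given arms both do so with probability at most $\mu^2+\mu/M\le2\mu^2$. By inclusion–exclusion, the optimal policy hits with probability at least $k\mu-k^2\mu^2>0.99\,k\mu$.

The expected loss therefore exceeds $k\mu\Delta/4=2\epsilon$. However, no policy has loss above $k\mu\Delta=8\epsilon$. An $(\epsilon,1/8)$-correct algorithm thus has expected loss at most $\frac78\epsilon+\frac18\cdot8\epsilon<2\epsilon$, a contradiction. □

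For constant $s$, the bound (9) is, up to a constant, $k$ times the cost in Lemma 5(b) of learning $H_{q,d}$ with bias $\Delta$ to accuracy $8\epsilon/(k\Delta)$. So the tradeoff between accuracy and bias in Theorem 1 is necessary at every bias from order $\epsilon$ to order 1.

**Theorem 4** *There is an absolute constant $\epsilon_0>0$ such that, for all $k\ge2$, $\epsilon\le\epsilon_0$ and $\delta\le1/8$, the bounds of Theorem 2 are optimal up to constant factors in the worst case over the classes they cover. This holds in case (a) for every $d\ge3$, in case (b) for every $K\ge(512k)^3$, and in case (c) for every $b>0$, where $\epsilon_0$ and the constants then depend on $b$. In case (a), the single class $H^{(d)}$ is hard for all $k$, $\epsilon$ and $\delta$.*

**Proof:** We first obtain the term $B$. In each case we apply Theorem 3 with $\Delta=8q\epsilon/k$, and the required primes exist by Bertrand's postulate. For small enough $\epsilon_0$, the choices below satisfy $q\ge256k$ and $\Delta\le1/4$. We use the inequality $d-2\ge(d+1)/4$, valid for $d\ge3$.

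(a) Take $q\in[256k,512k]$. Then (9) is $\Omega(k^2d\ln k/\epsilon^2)$.

(b) Take the same $q$ and $d=\lfloor\ln K/\ln q\rfloor\ge3$. Then $|H_{q,d}|\le K$ and $\Lambda\ge(\ln K)/4$, so (9) is $\Omega(k^2\ln K/\epsilon^2)$. Also $\ln(kK)\le2\ln K$.

(c) Take $d=\lfloor q^b/\ln q\rfloor$, which is at least 3 once $q$ exceeds some $q_0(b)$. For $r\ge1/q$, the zero function is an $r$-cover of $H_{q,d}$. For $r<1/q$, the class covers itself, and $d\ln q\le q^b\le r^{-b}$. So the entropy condition holds. Since $\Lambda\ge q^b/4$, (9) is $\Omega(k^3q^{b-1}/\epsilon^2)$. If $b\le1$, choose the least prime above $\max\{256k,q_0(b)\}$. If $b>1$, choose $q\in[k/(64\epsilon),k/(32\epsilon)]$. Both choices give $\Omega_b(B)$.

For the confidence term, put $D$ on a single input and let $p_i^0=p_i^1$ for every arm. In case (c), take $H$ to be a single function. This is an ordinary Bernoulli bandit. Mannor and Tsitsiklis (2004, Theorem 1) prove that, for $\epsilon$ and $\delta$ below absolute constants, every algorithm that finds an $\epsilon$-optimal arm with probability $1-\delta$ makes $\Omega(k\ln(1/\delta)/\epsilon^2)$ expected pulls on some instance. For larger $\delta$, this term is $O(B)$. The larger of the two lower bounds is at least half their sum. □

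## 7. Conclusion

Associative bandit learning reduces to classification under random noise with only a constant-factor loss of experience in the worst case. For VC dimension $d\ge3$, the sample complexity is $\Theta((k^2d\ln k+k\ln(1/\delta))/\epsilon^2)$. Strehl et al. found that pulling every arm equally often is enough for a polynomial bound. Our results show that it is minimax optimal.

Our lower bounds concern the hardest class of a given complexity, and particular classes can be easier. We have not determined whether the factor $\ln k$ is needed when $d\le2$. For classes such as halfspaces in high dimension, Theorem 1 gives polynomial time with the sample complexity of the best efficient noise-tolerant learner. Whether the optimal rate can be reached efficiently for those classes is not settled here.

## References

Agarwal, A., Dudík, M., Kale, S., Langford, J., & Schapire, R. E. (2012). Contextual bandit learning with predictable rewards. *AISTATS*.

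Angluin, D., & Laird, P. (1988). Learning from noisy examples. *Machine Learning*, *2*, 343–370.

Auer, P., Cesa-Bianchi, N., Freund, Y., & Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, *32*, 48–77.

Barron, A. R. (1991). Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*. Kluwer.

Blum, A., Frieze, A., Kannan, R., & Vempala, S. (1998). A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, *22*, 35–52.

Braverman, M., Livni, R., Mansour, Y., Moran, S., & Nissim, K. (2026). Learning from equivalence queries, revisited. arXiv:2604.04535.

Daniely, A., & Helbertal, T. (2013). The price of bandit information in multiclass online classification. *COLT*.

Erez, L., Chen, F., Cohen, A., Koren, T., Mansour, Y., Moran, S., & Rakhlin, A. (2026). The sample complexity of multiclass and sparse contextual bandits. arXiv:2605.29645.

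Even-Dar, E., Mannor, S., & Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, *7*, 1079–1105.

Geneson, J. (2021). A note on the price of bandit feedback for mistake-bounded online learning. *Theoretical Computer Science*, *874*.

Hanneke, S., Meng, Q., Moran, S., & Shaeiri, A. (2026). PAC learning with bandit feedback: Sharp sample complexity in the realizable setting. arXiv:2605.25678.

Har-Peled, S., & Sharir, M. (2011). Relative $(p,\varepsilon)$-approximations in geometry. *Discrete & Computational Geometry*, *45*. arXiv:0909.0717.

Kaelbling, L. P. (1994). Associative reinforcement learning: Functions in k-DNF. *Machine Learning*, *15*.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, *45*, 983–1006.

Kearns, M., Schapire, R. E., & Sellie, L. (1994). Toward efficient agnostic learning. *Machine Learning*, *17*, 115–141.

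Li, Y., Long, P. M., & Srinivasan, A. (2001). Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, *62*, 516–527.

Long, P. M. (2020). New bounds on the price of bandit feedback for mistake-bounded online multiclass learning. *Theoretical Computer Science*, *808*.

Mannor, S., & Tsitsiklis, J. N. (2004). The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, *5*, 623–648.

Ralaivola, L., Denis, F., & Magnan, C. N. (2006). CN = CPCN. *ICML*.

Rohatgi, D., & Foster, D. J. (2025). Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. arXiv:2502.08632.

Simchi-Levi, D., & Xu, Y. (2022). Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, *47*.

Strehl, A. L., Mesterharm, C., Littman, M. L., & Hirsh, H. (2006). Experience-efficient learning in associative bandit problems. *ICML*.
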